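# Sharp Entrywise Rates for Stochastic Symmetric Nonnegative Matrix Factorization on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic symmetric nonnegative matrix factorization (SymNMF) factorizes the mean of a random $N\times N$ matrix from $T$ samples. The splitting method of Lu, Hong and Wang reaches stationarity by fitting an aggregate of the samples, and it is evaluated by the largest entry of the projected gradient. We determine how small this gap can be when the rank $K$ is fixed and the samples have independent entries in $[0,1]$.

For $T\ge\sqrt N$, with high probability, every stationary point of the aggregated problem has gap $O(N^{3/4}/\sqrt T)$. For $K=2$ and $T\ge N$, we construct a dense random graph on which every such point near a global minimizer has a gap of this order. As $T\to\infty$, the splitting method obeys the same lower bound whenever its output is near a global minimizer. In contrast, globally minimizing a randomly perturbed objective gives $O(\sqrt{N\log N/T})$ for $T\ge \sqrt N$. For $T\ge N^3$, this rate is minimax optimal among estimators that stay away from the zero matrix.

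## 1 Introduction

SymNMF describes the clusters of a similarity matrix $Z\in\mathbb R^{N\times N}$ by a nonnegative factor $X\in\mathbb R^{N\times K}$ with $XX^\top\approx Z$. When a network is observed repeatedly, only random samples of the similarity matrix are available, and the matrix of interest is their unknown mean $\bar Z$. The stochastic SymNMF problem is

$$\min_{X\ge0} f_{\bar Z}(X),\qquad f_Z(X)=\tfrac12\|XX^\top-Z\|_F^2. \tag{1}$$

Lu, Hong and Wang [1] proposed a stochastic nonconvex splitting method, SNS-SymNMF, for this problem. With mini-batches, their guarantee has an error floor. To remove it, they reuse all past samples in a running average. Their bounds on the squared Frobenius optimality gap then decay sublinearly, with constants that depend on $N$. To suppress the effect of the dimension, their experiments report the largest entry of the projected gradient instead. This *entrywise gap* requires the memberships of every node to be nearly stationary.

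Two elementary bounds suggest what to expect. The sampling error in the entrywise gap is $O(\sqrt{N\log N/T})$ at a factor of norm $O(\sqrt N)$ chosen independently of the data. It is $O(N/\sqrt T)$ uniformly over such factors. We show that the worst case for fitting the aggregate is $N^{3/4}/\sqrt T$, strictly between the two, and that another estimator attains the smaller one.

**Related Works.** The closest works are [1] and its deterministic counterpart [2]. Neither proves a lower bound, and we know of no earlier sharp entrywise rate for (1).

Entrywise bounds for eigenvectors and for nonconvex low-rank estimators are usually proved by leave-one-out arguments [3, 4]. These use an eigengap or local strong convexity to show that the noise in one row barely moves the solution. Problem (1) need have neither property. General uniform convergence bounds for gradients [5, 6] hold over a whole parameter region, where the rate $N/\sqrt T$ cannot be improved.

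Empirical minimization is known to be suboptimal for specially designed convex losses [7, 8], and it can produce nonstationary points for nonsmooth ones [9]. Here the loss is the fixed quartic in (1), and only the edge probabilities can be designed.

Our improved estimator uses objective perturbation, which comes from differential privacy [10, 11]. The use of noise to make data reuse safe is developed in [12]. Our analysis instead uses the Maurey–Pisier interpolation [13], together with the idea that the near-maximizers of a Gaussian process form a set of small Gaussian width [14].

**Contributions of This Paper.** For fixed $K$, large $N$ and independent entries in $[0,1]$, we prove the following.

- For $T\ge\sqrt N$, all stationary points of the aggregated problem have gap $O(N^{3/4}/\sqrt T)$ with high probability. No identifiability or conditioning assumption is needed.
- The exponent $3/4$ is exact for $K=2$. The lower bound covers every accurate stationary point of the aggregated problem near a solution of (1). In particular, it covers all global minimizers of the aggregated problem once $T$ exceeds a fixed power of $N$. As $T\to\infty$, it also covers outputs of SNS-SymNMF that are near a solution.
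- For $T\ge N^3$, the minimax gap is $\Theta(\sqrt{N\log N/T})$ once outputs near the trivial stationary point $X=0$ are excluded. At high accuracy, fitting the aggregate can therefore require $\sqrt N/\log N$ times as many samples as necessary.

The proofs are in the supplemental materials after the references.

## 2 Sample Aggregation for SymNMF

### 2.1 Main Assumptions

The samples $\widehat Z^{(1)},\widehat Z^{(2)},\dots$ are i.i.d. symmetric matrices with mean $\bar Z$. We assume:

- A1) Bounded weights: all entries lie in $[0,1]$.
- A2) Independent edges: the entries on and above the diagonal are independent.

These conditions imply the assumptions of [1]. They include stochastic block models, but not kernel matrices with dependent entries. A *random graph* means the case of Bernoulli entries, with loops allowed.

Throughout, $K$ is fixed and $N$ is sufficiently large in terms of $K$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $K$.

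### 2.2 The Problem Formulation for Entrywise Stationarity

Let $\|\cdot\|_\infty$ be the largest absolute entry. Since $\nabla f_Z(X)=2(XX^\top-Z)X$, the gap used in [1, Section 4.1] is

$$\operatorname{gap}(X;Z)=\|X-[X-\nabla f_Z(X)]_+\|_\infty=\|\min\{X,\nabla f_Z(X)\}\|_\infty ,$$

where the minimum is entrywise. The aim is to make $\operatorname{gap}(X;\bar Z)$ small. We write $\mathcal X^*$ for the set of global minimizers of (1), and measure distances in the Frobenius norm.

An *aggregate of $T$ samples* is $W=\sum_{t\le T}a_t\widehat Z^{(t)}$, with deterministic weights $a_t\ge0$ such that $\sum a_t=1$ and $\sum a_t^2\le2/T$. Both rules of [1] qualify: $a_t=1/T$ and $a_t=2t/(T(T+1))$. With $E=W-\bar Z$,

$$\nabla f_{\bar Z}(X)=\nabla f_W(X)+2EX. \tag{2}$$

The question is thus how strongly a fitted factor can correlate with one row of $E$. This is controlled by the Gaussian width $\omega(\mathcal A)=\mathbb E\sup_{x\in\mathcal A}\langle\xi,x\rangle$, where $\xi$ is standard Gaussian. A ball of radius $\sqrt N$ has width of order $N$. The nearly stationary points form a much smaller set.

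**Lemma 1.** *For $b\ge1$, let $\mathcal S_b$ be the set of $X\ge0$ with $\|X\|_F\le b\sqrt N$ for which there exist $R,\Xi$ satisfying*

$$\min\{X-R,\ \nabla f_{\bar Z}(X)-\Xi\}=0,\qquad \|R\|_F\le b,\qquad\|\Xi\|_F\le bN^{3/4}.$$

*Under A1, $\omega(\mathcal S_b)\le C_{K,b}N^{3/4}$.*

### 2.3 The Algorithms

**The SNS-SymNMF Algorithm.** The method of [1] keeps running aggregates $Z_1^t,Z_2^t$ of two independent streams, using either rule above. Let

$$\mathcal L(X,Y,\Lambda;Z)=\tfrac12\|XY^\top-Z\|_F^2+\langle\Lambda,X-Y\rangle+\tfrac\rho2\|X-Y\|_F^2 .$$

From a fixed initialization, it iterates

$$\begin{aligned}
\beta^t&=\tfrac8\rho\|X^t(Y^t)^\top-Z_2^{t-1}\|_F^2,\\
Y^{t+1}&=\arg\min_{0\le Y\le\tau}\ \mathcal L(X^t,Y,\Lambda^t;Z_1^t)+\tfrac{\beta^t}2\|Y-Y^t\|_F^2,\\
X^{t+1}&=\arg\min_X\ \mathcal L(X,Y^{t+1},\Lambda^t;Z_2^t),\\
\Lambda^{t+1}&=\Lambda^t+\rho(X^{t+1}-Y^{t+1}).
\end{aligned}$$

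After $T$ iterations it returns $Y^r$, with $r$ uniform on $\{1,\dots,T\}$.

**The Perturbed Aggregate Estimator.** Our estimator adds a random linear term to the aggregated objective.

> **Algorithm 1**
> 1. Form an aggregate $W$ of $T$ samples.
> 2. Draw an independent standard Gaussian $\xi\in\mathbb R^{N\times K}$ and set $\nu=\sqrt{N/T}$.
> 3. Return a global minimizer $\widehat X$ of $f_W(X)-\nu\langle\xi,X\rangle$ over $X\ge0$.

Algorithm 1 establishes what is statistically possible. We do not claim that it is efficient: SymNMF is NP-hard already for $K=2$ [15].

## 3 Convergence Analysis

The upper bounds rest on Lemma 1. The lower bound for aggregation uses a graph whose solution set has width of order $N^{3/4}$. Along this set, the empirical objective is steered by the noise at a single node. The perturbation in Algorithm 1 takes this influence away from the node.

**Theoretical Results.** First, the uniform bound $N/\sqrt T$ can be improved at empirical stationary points.

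**Theorem 1.** *Suppose A1–A2 hold and $W$ is an aggregate of $T\ge\sqrt N$ samples. With probability at least $1-1/N$, every $X\ge0$ with $\operatorname{gap}(X;W)\le N^{-1/2}$ satisfies*

$$\operatorname{gap}(X;\bar Z)\le\operatorname{gap}(X;W)+CN^{3/4}/\sqrt T .$$

Second, this bound is attained.

**Theorem 2.** *Let $K=2$. There is a random graph on $N$ nodes, with all edge probabilities in $[c,1-c]$, for which the following holds. If $W$ is an aggregate of $T\ge N$ samples, then with probability at least $1-1/N$:*

1. *Every $X\ge0$ with $\operatorname{dist}(X,\mathcal X^*)\le N^{-1/2}$ and $\operatorname{gap}(X;W)\le T^{-1/2}$ satisfies*
$$\operatorname{gap}(X;\bar Z)\ge cN^{3/4}/\sqrt T.$$
2. *If $T\ge N^C$, every global minimizer of $f_W$ over $X\ge0$ is such a point.*

The first statement does not depend on how $X$ is computed. It therefore applies to the splitting method.

**Corollary 1.** *Run SNS-SymNMF on this graph with either aggregation rule, $\tau\ge N^{1/4}$ and $\rho>8NK\tau^2$. Then*

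$$\limsup_{T\to\infty}\ \mathbb P\Big(\operatorname{dist}(Y^r,\mathcal X^*)\le N^{-1/2}\ \text{ and }\ \operatorname{gap}(Y^r;\bar Z)<cN^{3/4}/\sqrt{2T}\Big)\le\frac1N .$$

On this graph, the parameters prescribed in [1, (4) and (12)] satisfy these conditions.

Third, perturbation removes the loss on every instance.

**Theorem 3.** *Suppose A1–A2 hold and $T\ge\sqrt N$. With probability at least $1-1/N$, Algorithm 1 satisfies*

$$\operatorname{gap}(\widehat X;\bar Z)\le C\sqrt{\frac{N\log N}{T}},\qquad f_{\bar Z}(\widehat X)-\min_{X\ge0}f_{\bar Z}(X)\le\frac{CN^{3/2}}{\sqrt T}.$$

Finally, no further improvement is possible. Since $X=0$ is always stationary, a lower bound has to exclude it.

**Theorem 4.** *Let $T\ge N^3$. For every possibly randomized estimator $X\ge0$ based on $T$ samples, there is a random graph with a rank-one mean and edge probabilities in $[1/2,3/4]$ such that*

$$\mathbb P\Big(\|X\|_F\ge1\ \text{ and }\ \operatorname{gap}(X;\bar Z)\le c\sqrt{N\log N/T}\Big)\le\frac12 .$$

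On these graphs a factor with $\|X\|_F<1$ has excess objective of order $N^2$. Algorithm 1 avoids such factors by Theorem 3, so Theorems 3 and 4 match.

## 4 A Hard Random Graph

**Graph Description.** Fix a small absolute constant $\eta\le1/100$ with $1/\eta$ an integer; its value is chosen in Section D. Let $n$ be the largest power of two not exceeding $\eta^4N/4$, and put

$$\alpha=n^{1/4}/2,\qquad\epsilon=\eta/\alpha,\qquad\text{so that}\quad\epsilon\sqrt n=4\eta\alpha .$$

Node 1 is a hub, and nodes 2 and 3 are anchors. Among the other nodes choose disjoint groups $I_1,I_2,I_3$ of sizes $2n/\eta^4$, $16n$ and $2n$. For $l=1,2$, let $\chi_l$ be a balanced $\pm1$ vector on $I_l$, extended by zero. With $e_i$ the unit vectors, define

$$\begin{aligned}
u&=\mathbf 1-(1-\eta^2)e_2, &
v_0&=\alpha e_1+\eta\alpha e_2-\epsilon e_3+\eta^2\epsilon\chi_1-\zeta\mathbf 1_{I_1},\\
y&=\chi_1/(\eta^2\epsilon|I_1|), &
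w&=\chi_2/\sqrt{16n}.
\end{aligned}$$

Here $\zeta=(\alpha+\eta^3\alpha-\epsilon)/|I_1|$, so that $v_0\perp u$. Set $\lambda=\|v_0\|^2+4\epsilon^2n$.

Let $H$ be the Sylvester Hadamard matrix of order $n$. It is symmetric with entries $\pm1$, $H^2=nI$ and $\operatorname{tr}H=0$. Let $\widetilde H$ equal $\frac1{2\sqrt n}\begin{pmatrix}H&-H\\-H&H\end{pmatrix}$ on $I_3\times I_3$ and zero elsewhere. Its eigenspace $\mathcal U$ for the eigenvalue 1 has dimension $n/2$, and consists of vectors of the form $(z,-z)$ on $I_3$. The edge probabilities are

$$\begin{aligned}
\bar Z&=\tfrac12\Big(uu^\top+A-\tfrac{\eta^2}4(e_2e_3^\top+e_3e_2^\top)\Big),\\
A&=\lambda\big(v_0y^\top+yv_0^\top-\|v_0\|^2yy^\top+ww^\top+\widetilde H\big).
\end{aligned} \tag{3}$$

**The Solution Set.** The lowered edge between the anchors fixes the coefficient of $v_0$. Nonnegativity then confines the component in $\mathcal U$ to a cube, and the direction $w$ absorbs changes of norm.

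**Lemma 2.** *For (3) and $K=2$, the following hold.*

1. *All entries of $\bar Z$ lie in $[3\eta^4/8,\,5/8]$.*
2. *Up to exchanging columns, $\mathcal X^*$ consists of the matrices*
$$X(v)=\frac{[\,u-\epsilon v,\ \ \epsilon u+v\,]}{\sqrt{2(1+\epsilon^2)}},\qquad v=v_0+\sigma w+s,$$
*where $s\in\mathcal U$, $\|s\|_\infty\le\epsilon$ and $\sigma^2+\|s\|^2=4\epsilon^2n$.*
3. *For an absolute constant $C_1$, every $X\ge0$ with excess objective at most $N^{-C_1}$ is within $N^{-1/2}$ of $\mathcal X^*$.*

The vector $s$ has order $N$ degrees of freedom, each of size $N^{-1/4}$. Empirical stationarity forces it to align with the noise on the hub's edges, which has size $T^{-1/2}$ per edge. The product of these three quantities is the gap in Theorem 2.

## 5 Conclusion

For fixed rank, independent bounded edges and $T\ge N^3$, the minimax entrywise gap of nontrivial estimators is of order $\sqrt{N\log N/T}$. Already at rank two, accurately fitting an aggregate has worst-case order $N^{3/4}/\sqrt T$ for large $T$, and SNS-SymNMF inherits this limit near the solution set. It remains open whether a polynomial-time descent method can match the gap bound of Theorem 3 uniformly over instances.

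# Supplemental Materials

## A Preliminaries

Write $x_i$ for the $i$th row of $X$, viewed as a column vector. If $\operatorname{gap}(X;Z)\le\gamma$, then

$$\nabla f_Z(X)_{ik}\ge-\gamma\ \text{ always},\qquad\nabla f_Z(X)_{ik}\le\gamma\ \text{ if }X_{ik}>\gamma. \tag{4}$$

If also $\gamma\le1$ and $Z$ has entries in $[0,1]$, then every column satisfies

$$\|X_{\cdot k}\|^2\le N+1. \tag{5}$$

Indeed, let $\mu$ be the largest entry of the column. The case $\mu\le1$ is clear. Otherwise (4) at that entry gives $2\mu\|X_{\cdot k}\|^2\le2N\mu+1$.

By Hoeffding's lemma, $\mathbb E e^{aE_{ij}}\le e^{a^2/(4T)}$ for all real $a$. Let $g$ be any vector with independent centered coordinates obeying this bound. We use the following standard facts [16], whose constants are absolute.

- **(F1) Spectral norm.** A fixed $m\times m$ principal submatrix of $E$ has norm at most $C\sqrt{m/T}$, except with probability $4e^{-m}$.
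- **(F2) Talagrand's comparison.** If $\mathcal A$ lies in the centered ball of radius $L$ and $a\ge1$, then $\sup_{x\in\mathcal A}|\langle g,x\rangle|\le C(\omega(\mathcal A)+aL)/\sqrt T$, except with probability $2e^{-a^2}$.
- **(F3) Gaussian comparison and concentration.** A Lipschitz map multiplies Gaussian width by at most its Lipschitz constant. For sets in the centered ball of radius $L$, a union of $m$ sets has width at most the largest individual width plus $L\sqrt{2\log m}$. Also $\sup_{\mathcal A}\langle\xi,x\rangle\le\omega(\mathcal A)+aL$, except with probability $e^{-a^2/2}$.
- **(F4) Hanson–Wright.** For a fixed orthogonal projector $P$ of rank $m$, $\big|\|Pg\|^2-\mathbb E\|Pg\|^2\big|\le m/(8T)$, except with probability $2e^{-cm}$.

Each proof intersects $O(N\log N)$ such events. We choose constants so that each fails with probability at most $N^{-3}$.

## B Proofs of Lemma 1 and Theorem 1

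**Proof of Lemma 1.** Constants here may depend on $b$. Take $X\in\mathcal S_b$, and round the entries of $X^\top X+(\sqrt N+K/2)I$ to integers. This gives a symmetric matrix

$$Q=X^\top X+\sqrt N I+D,\qquad0\preceq D\preceq KI,$$

with at most $N^{O(1)}$ possible values. Let $U=XQ^{-1/2}$, so that $\|U\|_F\le\sqrt K$. Define

$$\phi_Q(B)=\arg\min_{Y\ge0}\|YQ^{1/2}-B\|_F^2 .$$

This is a projection onto a closed convex cone followed by multiplication by $Q^{-1/2}$. It is therefore $N^{-1/4}$-Lipschitz.

Direct substitution gives $\tfrac12(\nabla f_{\bar Z}(X)-\Xi)=(X-R)Q-BQ^{1/2}$, where

$$B=\bar ZU+\sqrt N\,U+(XD+\Xi/2)Q^{-1/2}-RQ^{1/2}.$$

The complementarity condition defining $\mathcal S_b$ thus says that $X-R=\phi_Q(B)$. Since $\|B-\bar ZU\|_F=O(\sqrt N)$,

$$\|X-\phi_Q(\bar ZU)\|_F=O(N^{1/4}).$$

For fixed $Q$, (F3) bounds the width of $\{\phi_Q(\bar ZU):\|U\|_F\le\sqrt K\}$ by

$$N^{-1/4}\sqrt K\,\mathbb E\|\bar Z\xi\|_F\le N^{-1/4}K\|\bar Z\|_F\le KN^{3/4}.$$

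The approximation error adds $O(N^{1/4})\sqrt{NK}$. So the part of $\mathcal S_b$ assigned to each $Q$ has width $O(N^{3/4})$. Taking the union of these parts adds only $O(\sqrt{N\log N})$. ∎

**Proof of Theorem 1.** By (F1), we may assume $\|E\|_2=O(\sqrt{N/T})$. For $X$ as in the theorem, put $R=\min\{X,\nabla f_W(X)\}$ and $\Xi=R+2EX$. By (5), $\|X\|_F=O(\sqrt N)$. Moreover $\|R\|_F\le\sqrt K$, and $\|\Xi\|_F=O(N^{3/4})$ because $T\ge\sqrt N$.

By (2), $X\in\mathcal S_b$ for a constant $b$. This set is deterministic. Apply (F2) and Lemma 1 to each row of $E$ and each column projection of $\mathcal S_b$. This gives $\sup_{X\in\mathcal S_b}\|EX\|_\infty=O(N^{3/4}/\sqrt T)$, and (2) finishes the proof. ∎

## C Proof of Lemma 2

*Part 1.* We have $\|v_0-\alpha e_1\|^2=33\eta^2\alpha^2+o(1)$. Hence

$$\|v_0-\alpha e_1\|\le6\eta\alpha,\qquad\alpha^2\le\lambda\le2\alpha^2=\sqrt n/2 .$$

The nonzero entries of $y$ have magnitude $\eta\alpha/(2n)$. Thus $|A_{1j}|\le\eta/16$ and $|A_{2j}|\le\eta^2/16$ for $j\in I_1$, and these two rows vanish elsewhere. Entries on $I_3\times I_3$ have magnitude at most $1/4$. Up to symmetry, all remaining entries are $o(1)$. It follows that $\frac38u_iu_j\le\bar Z_{ij}\le\frac58u_iu_j$.

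*Part 2.* Since $\langle y,v_0\rangle=1$, the vector $y'=y-v_0/\|v_0\|^2$ is orthogonal to $v_0$, and

$$v_0y^\top+yv_0^\top-\|v_0\|^2yy^\top=\frac{v_0v_0^\top}{\|v_0\|^2}-\|v_0\|^2y'y'^\top .$$

Also $Au=0$. Hence $\widetilde Z=uu^\top+A$ has the simple top eigenvalue $\lambda_1=\|u\|^2\ge N-1$. Its only other positive eigenvalue is $\lambda$, with eigenspace $\mathcal V=\operatorname{span}(v_0,w)\oplus\mathcal U$.

For $M=2XX^\top$,

$$8f_{\bar Z}(X)=\|M-\widetilde Z\|_F^2+\eta^2M_{23}+\text{const}. \tag{6}$$

Over positive semidefinite matrices of rank at most two, the first term is minimized exactly by $M=uu^\top+vv^\top$ with $v\in\mathcal V$ and $\|v\|^2=\lambda$. Write $v=\kappa v_0+\sigma w+s$ with $\kappa\ge0$ and $s\in\mathcal U$. Then

$$M_{23}=\eta^2(1-\kappa^2),\qquad M_{2j}=\eta\alpha(\epsilon+\kappa s_j)\quad(j\in I_3). \tag{7}$$

Since $s$ has the form $(z,-z)$, the conditions $M_{23}=0$ and $M\ge0$ force $\kappa=1$ and $\|s\|_\infty\le\epsilon$.

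Conversely, take such a $v$. Then $\|s\|^2\le2\epsilon^2n\le\sigma^2\le4\epsilon^2n$, so $|v_j|\le\epsilon/2$ on $I_2$. Also $|v_j|<\epsilon$ on $I_1$. Together with the values at nodes 1, 2 and 3, this gives $X(v)\ge0$. Moreover $2X(v)X(v)^\top=uu^\top+vv^\top$. So both terms of (6) can be minimized simultaneously, and every global minimizer must do so.

Rows 2 and 3 of a minimizer are nonzero, nonnegative and orthogonal, so they lie on different axes. Every other row is determined by its inner products with these two. This proves Part 2.

*Part 3.* Let $\Delta\le1$ be eight times the excess objective. Write $M=\mu_1p_1p_1^\top+\mu_2p_2p_2^\top$ with orthonormal $p_1,p_2$ and $\mu_1\ge\mu_2\ge0$. Put $q_l=p_l^\top\widetilde Zp_l$. Expanding (6) gives

$$\Delta=(\mu_1-\lambda_1)^2+(\mu_2-\lambda)^2+2(\mu_1-\mu_2)(\lambda_1-q_1)+2\mu_2(\lambda_1+\lambda-q_1-q_2)+\eta^2M_{23}.$$

All five terms are nonnegative. Write $\approx$ for equality up to $N^{O(1)}\sqrt\Delta$. Then $\mu_1\approx\lambda_1$ and $\mu_2\approx\lambda$, and both $\lambda_1-q_1$ and $\lambda-q_2$ are at most $\Delta$.

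The spectral gaps give $p_1\approx\pm u/\|u\|$. They then show that $p_2\approx p$ for a unit vector $p\in\mathcal V$. Hence $M\approx uu^\top+vv^\top$ with $v\in\mathcal V$ and $\|v\|^2=\lambda$.

By (7), $\kappa\approx1$ and $(\|s\|_\infty-\epsilon)_+\approx0$. Set $\kappa=1$, scale $s$ into the cube, and recompute $\sigma$ with the same sign. The new value has $|\sigma|\ge\epsilon\sqrt{2n}$, so each of these changes is $\approx0$. Thus $XX^\top\approx X(v)X(v)^\top$ for some $X(v)\in\mathcal X^*$.

If $\Delta$ is below a sufficiently large negative power of $N$, rows 2 and 3 of $X$ have norm at least $1/2$ and inner product $\approx0$. As they are nonnegative, they are $\approx$ the corresponding rows of $X(v)$ after a possible exchange of columns. Solving for the other rows gives $X\approx X(v)$. Taking $C_1$ large proves Part 3. ∎

## D Proof of Theorem 2

In this section $c_0,c_1,C_0$ do not depend on $\eta$, whereas other constants may. Let $g=Ee_1$ and $I=I_2\cup I_3$.

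**Step 1: events.** By (F1), (F2) and (F4), we may assume

$$\|E_{I\times I}\|_2\le C_0\sqrt{n/T},\qquad\big\|\big(E(v_0-\alpha e_1)\big)_I\big\|\le C_0\eta\alpha\sqrt{n/T}, \tag{8}$$

$$\|E\|_2=O(\sqrt{N/T}),\qquad|\langle g,z\rangle|=O\big(\|z\|\sqrt{\log N/T}\big)\quad\text{for }z=u,v_0,w. \tag{9}$$

In the second bound of (8) the coordinates are independent, because the support of $v_0$ is disjoint from $I$.

We may also assume that

$$\text{some }s^*\in\mathcal U\text{ has }\|s^*\|_\infty\le\epsilon\text{ and }\langle g,s^*\rangle\ge c_0\epsilon n/\sqrt T. \tag{10}$$

To see this, suppose (10) fails. By linear programming duality, $g_{I_3}=z+z'$ with $z\perp\mathcal U$ and $\|z'\|_1\le c_0n/\sqrt T$. Let $J$ index the $\lceil\vartheta n\rceil$ largest entries of $z'$ in magnitude, where $0<\vartheta<1/8$. The other entries have squared norm at most $c_0^2n/(\vartheta T)$. The same bound then holds for the squared norm of the projection of $g$ onto $\{s\in\mathcal U:s_J=0\}$.

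This subspace has dimension at least $n/4$. Each $g_j$ with $j\in I_3$ has variance at least $1/(4T)$, since $\bar Z_{1j}=1/2$. For fixed $J$, (F4) makes the squared projection at least $n/(32T)$, except with probability $2e^{-c_1n}$. Choose $\vartheta$ so that there are at most $e^{c_1n/2}$ sets $J$, and put $c_0^2=\vartheta/64$. A union bound proves (10).

Now fix $\eta$ with $27C_0\eta\le c_0/8$. The rest of the proof is deterministic.

**Step 2: a feasible direction along which the true objective is flat.** Let $X$ be as in Part 1. After exchanging columns if necessary, $\|X-X(v)\|_F\le N^{-1/2}$ with $v=v_0+\sigma w+s$. Replacing $w$ by $-w$ if necessary, assume $\sigma>0$. Put

$$d=\tfrac12s^*-s,\qquad\Omega=dw^\top-wd^\top,\qquad V=\Omega X.$$

Both $d$ and $w$ lie in the eigenspace of $\bar Z$ for $\lambda/2$. Hence $\Omega$ and $\bar Z\Omega$ are skew-symmetric, and

$$\langle\nabla f_{\bar Z}(X),V\rangle=0. \tag{11}$$

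The matrix $V$ is supported on the rows in $I$. Suppose $j\in I$ and $X_{jk}\le T^{-1/2}$. Then $X(v)_{jk}\le2N^{-1/2}=o(\epsilon)$. This forces $k=2$, $j\in I_3$ and $s_j\le-\epsilon/2$. Therefore $d_j\ge0$, and

$$V_{j2}=d_j\langle w,X_{\cdot2}\rangle\ge0,$$

because $\langle w,X_{\cdot2}\rangle\ge\sigma/2-N^{-1/2}>0$.

By (4), it follows that $\langle\nabla f_W(X),V\rangle\ge-T^{-1/2}\sum_{j,k}|V_{jk}|$. Since $\Omega u=0$ and $\|d\|,\|v\|=O(N^{1/4})$, we have $\|V\|_F=O(\sqrt N)$. Combining this with (2) and (11) yields

$$\operatorname{tr}(E\Omega XX^\top)\le O(N/\sqrt T). \tag{12}$$

**Step 3: alignment with the hub's noise.** We have $\|XX^\top-X(v)X(v)^\top\|_2=O(1)$, and $\Omega$ has rank at most two. By (9), inequality (12) therefore remains true with $X(v)$ in place of $X$.

Now $\Omega v=\sigma p$, where $p=d-\sigma^{-1}\langle d,s\rangle w$. Since $\|s\|\le\sigma$, we have $\|p\|\le\sqrt2\|d\|\le3\epsilon\sqrt n$. As $\sigma$ has order $N^{1/4}$, (12) becomes

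$$p^\top Ev\le O(N^{3/4}/\sqrt T).$$

The vector $p$ is supported on $I$, and $\|\sigma w+s\|=8\eta\alpha$. So (8) gives

$$|p^\top Ev-\alpha\langle g,p\rangle|\le27C_0\eta\,\alpha\,\epsilon n/\sqrt T .$$

By (9), $\langle g,p\rangle=\langle g,d\rangle+O(N^{1/4}\sqrt{\log N/T})$. Divide by $\alpha$ and use (10). Since $\epsilon n$ has order $N^{3/4}$, we obtain

$$\langle g,s\rangle\ge\Big(\frac{c_0}2-27C_0\eta-o(1)\Big)\frac{\epsilon n}{\sqrt T}\ge\frac{c_0\,\epsilon n}{4\sqrt T}.$$

**Step 4: the gap at the hub.** By (9) and the formula for $X(v)$,

$$(EX)_{12}=\frac{\langle g,s\rangle}{\sqrt{2(1+\epsilon^2)}}+O\big(N^{1/4}\sqrt{\log N/T}\big).$$

Equations (2) and (4) give $\nabla f_{\bar Z}(X)_{12}\ge cN^{3/4}/\sqrt T$. Also $X_{12}\ge\alpha/3\ge cN^{3/4}/\sqrt T$, because $T\ge N$. This proves Part 1.

For Part 2, let $X$ minimize $f_W$ and let $X^*\in\mathcal X^*$. By (5) and (9),

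$$f_{\bar Z}(X)-f_{\bar Z}(X^*)\le\langle E,XX^\top-X^*X^{*\top}\rangle=O(N^{3/2}/\sqrt T).$$

For $T\ge N^C$, Part 3 of Lemma 2 applies, and $\operatorname{gap}(X;W)=0$. ∎

## E Proof of Corollary 1

We show that the empirical gaps are square summable. The descent calculation follows [1, 2], and the martingale treatment of running averages is as in [17]. Constants in this section may depend on the instance, the parameters and the initialization, but not on $t$.

Write $\Delta X=X^{t+1}-X^t$, and similarly for $Y$ and $\Lambda$. Put $d_t^2=\|\Delta X\|_F^2+\|\Delta Y\|_F^2$ and $B^2=NK\tau^2$. Then $2N\le B^2<\rho/8$.

**Boundedness.** Optimality of the $X$-step gives

$$\Lambda^{t+1}=\big(Z_2^t-X^{t+1}(Y^{t+1})^\top\big)Y^{t+1}. \tag{13}$$

With $Y=Y^{t+1}$ and $P=Y^\top Y/\rho\preceq I/8$, this reads $\Lambda^{t+1}(I+P)=(Z_2^t-YY^\top)Y+\Lambda^tP$. Hence $\|\Lambda^{t+1}\|_F\le\frac32B^3+\frac18\|\Lambda^t\|_F$. All iterates are therefore deterministically bounded. Eventually $\|\Lambda^t\|_F\le2B^3$, and so $\|X^t\|_F\le\frac32B$.

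Subtracting consecutive instances of (13) gives

$$\Delta\Lambda=(Z_2^{t-1}-X^t(Y^t)^\top)\Delta Y+\big(Z_2^t-Z_2^{t-1}-\Delta X(Y^{t+1})^\top-X^t\Delta Y^\top\big)Y^{t+1}.$$

Thus, for large $t$,

$$\tfrac1\rho\|\Delta\Lambda\|_F^2\le\tfrac{\beta^t}2\|\Delta Y\|_F^2+\tfrac{9\rho}{64}d_t^2+O(t^{-2}). \tag{14}$$

In particular, $X^t,X^{t+1},Y^t,Y^{t+1}$ are within $O(d_t+1/t)$ of one another.

**Descent.** Let $W_t=(Z_1^t+Z_2^t)/2$ and $D_t=(Z_1^t-Z_2^t)/2$. Define

$$\Phi_t(X,Y,\Lambda)=\mathcal L(X,Y,\Lambda;W_t)-\tfrac12\|W_t\|_F^2+\tfrac12\langle D_t,XX^\top-YY^\top\rangle .$$

By strong convexity, the two primal steps decrease their respective Lagrangians by at least $\frac\rho2d_t^2+\beta^t\|\Delta Y\|_F^2$ in total. The corresponding change of $\Phi_t$ differs from the total change of these Lagrangians by

$$\Big\langle D_t,\ \Big(X^t-\tfrac{Y^t+Y^{t+1}}2\Big)\Delta Y^\top+\Delta X\Big(\tfrac{X^t+X^{t+1}}2-Y^{t+1}\Big)^\top\Big\rangle=\|D_t\|_F\,O(d_t^2+t^{-2}).$$

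The dual step adds the left side of (14), and $D_t\to0$ almost surely. So eventually iteration $t$ changes $\Phi_t$ by at most $-\frac\rho4d_t^2+O(t^{-2})$.

At the new iterate, $\Phi_{t+1}-\Phi_t$ is linear in the increments

$$Z_l^{t+1}-Z_l^t=b_t(\widehat Z_l^{(t+1)}-\bar Z)+b_t(\bar Z-Z_l^t),\qquad b_t=\tfrac1{t+1}\ \text{ or }\ \tfrac2{t+2}.$$

Its coefficients are bounded and determined by earlier samples. The first parts sum to an $L^2$-bounded martingale. The second parts have expected magnitude $O(t^{-3/2})$. Both series converge almost surely. Since $\Phi_t$ is bounded along the iterates, $\sum_td_t^2<\infty$ almost surely.

**The empirical gap.** By (13), the gradient of the $Y$-subproblem at its solution is

$$\big(Y^{t+1}(X^t)^\top-Z_1^t\big)X^t-\Lambda^{t+1}+\rho\Delta X+\beta^t\Delta Y=\nabla f_{W_t}(Y^{t+1})+O(d_t+1/t).$$

If $\operatorname{dist}(Y^{t+1},\mathcal X^*)\le N^{-1/2}$, the upper bound $\tau$ is inactive. In that case $\operatorname{gap}(Y^{t+1};W_t)=O(d_t+1/t)$.

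Kronecker's lemma gives $T^{-1}\sum_{t\le T}t\,d_t^2\to0$. Hence this bound exceeds $(2t)^{-1/2}$ for a vanishing fraction of the indices $t\le T$, almost surely and therefore in expectation. Finally, $W_t$ is an aggregate of $2t$ samples. Apply Theorem 2 for each $t\ge N/2$ and average over $t<T$. ∎

## F Proof of Theorem 3

The next lemma takes the place of the curvature assumption in a leave-one-out argument.

**Lemma 3.** *Let $\mathcal A$ be a compact set that contains $0$ and lies in the centered ball of radius $L$. Let $F$ be continuous and $\xi$ standard Gaussian. Let $\mathcal A_\delta$ be the set of points of $\mathcal A$ where $\langle\xi,x\rangle-F(x)$ is within $\delta$ of its maximum. For $0<\theta\le1$ and $a>0$, with probability at least $1-e^{-a^2/2}$,*

$$\omega(\mathcal A_\delta)\le2aL+\frac{2\delta}\theta+\theta\max_{x\in\mathcal A}\langle\xi,x\rangle\qquad\text{for all }\delta\ge0 .$$

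**Proof.** The maximum value $\Psi(\xi)$ is an $L$-Lipschitz function of $\xi$. Let $\xi'$ be an independent copy of $\xi$, and put $\xi_\phi=\xi\cos\phi+\xi'\sin\phi$. By the theorems of Rademacher and Fubini, almost surely

$$D:=\Psi(\xi_\theta)-\Psi(\xi)=\int_0^\theta\langle\nabla\Psi(\xi_\phi),\dot\xi_\phi\rangle\,d\phi .$$

For each $\phi$, the vectors $\xi_\phi$ and $\dot\xi_\phi$ are independent standard Gaussians. Jensen's inequality gives $\mathbb Ee^{qD}\le e^{q^2\theta^2L^2/2}$ for all $q$, and the same bound for $\mathbb E[D\mid\xi]$. So $\mathbb E[D\mid\xi]\le a\theta L$ with the stated probability.

For each $x\in\mathcal A_\delta$,

$$D\ge-\delta-(1-\cos\theta)\langle\xi,x\rangle+\sin\theta\,\langle\xi',x\rangle .$$

Bound $\langle\xi,x\rangle$ by its maximum over $\mathcal A$, take the supremum over $x\in\mathcal A_\delta$, and average over $\xi'$. The inequalities $\sin\theta\ge\theta/2$ and $1-\cos\theta\le\theta^2/2$ finish the proof. ∎

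**Step 1: localization.** We may assume

$$\|E\|_2=O(\sqrt{N/T}),\quad\|E\|_\infty=O(\sqrt{\log N/T}),\quad\|\xi\|_F=O(\sqrt N),\quad\|\xi\|_\infty=O(\sqrt{\log N}).$$

Then $\nu\|\xi\|_F=O(N^{3/4})$. Optimality of $\widehat X$ gives

$$\min\{\widehat X,\ \nabla f_W(\widehat X)-\nu\xi\}=0. \tag{15}$$

Put $m_i=\widehat X\hat x_i$, and note that $\|\hat x_i\|^2\le\|m_i\|$. Complementarity in row $i$ gives

$$2\|m_i\|^2=2\langle We_i,m_i\rangle+\nu\langle\xi_i,\hat x_i\rangle\le2\sqrt N\|m_i\|+O(N^{3/4})\|m_i\|^{1/2}.$$

Hence $\|m_i\|=O(\sqrt N)$ and $\|\hat x_i\|=O(N^{1/4})$. This is a perturbed form of the row bound in [2]. It also gives $\|\widehat X\|_F^2\le\sqrt K\|\widehat X\widehat X^\top\|_F=O(N)$.

Take $R=0$ and $\Xi=\nu\xi+2E\widehat X$. For a constant $b$, the estimator then lies in the deterministic compact set

$$\mathcal A=\{X\in\mathcal S_b:\ \max_i\|x_i\|\le bN^{1/4}\}.$$

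By Lemma 1 and (F3), we may also assume $\max_{X\in\mathcal A}\langle\xi,X\rangle=O(N^{3/4})$.

**Step 2: leaving out one row.** Fix $i$. Let $g$ be the $i$th column of $E$ with its diagonal entry halved, and let $W'=W-ge_i^\top-e_ig^\top$. Then $g$, $W'$ and $\xi$ are independent, and

$$f_W(X)=f_{W'}(X)-2g^\top Xx_i+\text{const}. \tag{16}$$

Conditionally on $W'$, apply Lemma 3 with $F=f_{W'}/\nu$ and $\theta=N^{-1/4}\sqrt{\log N}$. The resulting sets $\mathcal A_\delta$ are independent of $g$. By (F2), we may assume that for all powers of two $\delta\in[1,N]$,

$$h(\delta):=\sqrt T\max_{X\in\mathcal A_\delta}\|X^\top g\|\le C\Big(\sqrt{N\log N}+\frac{N^{1/4}\delta}{\sqrt{\log N}}\Big). \tag{17}$$

**Step 3: closing the bound.** Let $\delta$ be the smallest of $1,2,4,\dots$ such that $\widehat X\in\mathcal A_\delta$, and take $X'\in\mathcal A_0$. Compare $\widehat X$ with $X'$ in the objective of Algorithm 1. By (16), the value of $\langle\xi,\cdot\rangle-F$ at $\widehat X$ is below its maximum by at most

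$$\tfrac2\nu\big(g^\top\widehat X\hat x_i-g^\top X'x_i'\big)\le4bN^{-1/4}h(\delta).$$

Therefore $\delta\le1+8bN^{-1/4}h(\delta)$. The crude bound $h(\delta)=O(N)$ shows that $\delta\le N$, so (17) applies. It gives

$$h(\delta)\le C\sqrt{N\log N}+\frac{C\,h(\delta)}{\sqrt{\log N}}.$$

For large $N$ the last term is absorbed, and $h(\delta)=O(\sqrt{N\log N})$.

The $i$th row of $E\widehat X$ is $\widehat X^\top g+\frac12E_{ii}\hat x_i$. A union bound over $i$ gives $\|E\widehat X\|_\infty=O(\sqrt{N\log N/T})$. By (2) and (15),

$$\operatorname{gap}(\widehat X;\bar Z)\le\|\nu\xi+2E\widehat X\|_\infty=O(\sqrt{N\log N/T}).$$

Finally, for $X^*\in\mathcal X^*$, the excess objective is at most

$$\langle E,\widehat X\widehat X^\top-X^*X^{*\top}\rangle+\nu\langle\xi,\widehat X-X^*\rangle=O(N^{3/2}/\sqrt T).\qquad∎$$

## G Proof of Theorem 4

Let $h=\frac18\sqrt{\log N/(NT)}$ and $\gamma=Nh/(6\sqrt K)$. Since $T\ge N^3$, we have $Nh\le\sqrt{\log N}/N$. For $i=1,\dots,N$, put $z^i=\mathbf 1/\sqrt2+he_i$ and $Z^i=z^i(z^i)^\top$, and define

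$$\mathcal B_i=\{X\ge0:\ \|X\|_F\ge1,\ \operatorname{gap}(X;Z^i)\le\gamma\}.$$

We first show that these sets are disjoint. Let $X\in\mathcal B_i$ and $G=X^\top X$. Row $j$ of the gradient is $2(Gx_j-z^i_jX^\top z^i)$.

*All rows are close.* Let $d=x_j-x_l$. If $|d_k|>\gamma$, then (4) and (5) give $d_k(Gd)_k\le3Nh|d_k|$. If $|d_k|\le\gamma$, then $d_k(Gd)_k\le\gamma\sqrt{N+1}\,\|Xd\|$. Since $|d_k|\le\sqrt{N+1}$, summing over $k$ gives

$$\|Xd\|^2\le o(1)+o(1)\|Xd\|.$$

Thus $\|d\|^2=(Xd)_j-(Xd)_l=o(1)$, uniformly in $j$ and $l$.

*Some column is bounded below.* Let $\mu=\|X\|_\infty$. Some column has sum $S\ge1/K$. The first inequality of (4) in that column gives $K\mu^2S\ge S/2-\gamma/2$, so $\mu\ge1/(2\sqrt K)$. Hence the column $k$ containing $\mu$ has all entries at least $1/(3\sqrt K)>\gamma$.

*Disjointness.* Suppose also that $X\in\mathcal B_{i'}$ with $i'\ne i$. By (4), the $(i,k)$ entries of the two gradients differ by at most $2\gamma$. But row $i$ of $Z^i-Z^{i'}$ is nonnegative and has $N-2$ entries equal to $h/\sqrt2$. So they differ by at least $\sqrt2h(N-2)/(3\sqrt K)>2\gamma$, a contradiction.

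Now let $P_i$ be the law of $T$ random graphs with mean $Z^i$, and let $P_0$ be the law when all probabilities are $1/2$. Since $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(1/2))\le4(p-1/2)^2$,

$$\mathrm{KL}(P_i\|P_0)\le16TNh^2=\tfrac14\log N .$$

As the sets $\mathcal B_i$ are disjoint, Fano's inequality gives

$$\frac1N\sum_{i=1}^NP_i(X\in\mathcal B_i)\le\frac{\frac14\log N+\log2}{\log N}\le\frac12 .$$

Some $i$ therefore satisfies the claim, with $c=1/(48\sqrt K)$. ∎
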